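# A Removal Lemma for Multiple Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every CP decomposition is a limit of Multiple decompositions that use only a constant multiple of its storage. In the known constructions, however, the factor tensors diverge. We prove that this cannot be avoided. For every order $N\ge4$, every constant storage overhead and every fixed weight decay, the best Multiple approximation of a sum of $m$ orthonormal rank-one tensors has relative error $1-o(1)$ as $m\to\infty$. In contrast, overhead $m^{o(1)}$ permits an exact decomposition with the same factor norms as CP. The main theorem is a removal lemma for Multiple products of arbitrary real factor tensors: if such a product has small Frobenius norm, then its spectral norm becomes small after a few directions are removed from each mode. This extends the simplex removal lemma from hypergraphs to dense factors with signs, where cancellation can occur. We also prove the corresponding obstruction for triple, tensor ring and fully connected tensor network decompositions under $\ell_q$ bounds with $q<2$.

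## 1. Introduction

Low-rank tensor models are widely used to store and restore multidimensional data, and they are compared largely by the number of parameters they need. The CP decomposition [3] writes a tensor as a sum of $m$ rank-one terms and stores $m$ numbers for each index of each mode. The tensor ring (TR) [4] and fully connected tensor network (FCTN) [5] decompositions replace its factor matrices by tensors, and each summation index is shared by two factors.

Qi et al. [2] introduced the triple decomposition of third-order tensors. Yang, Zheng and Bai [1] extended it to the Multiple decomposition of order $N$, in which each summation index is shared by $N-1$ factors. They proved that short dimensions $r=m$ suffice for every tensor of CP rank $m$. This conversion stores $m^{N-1}$ numbers per index, whereas their bound on the Tucker rank can force at most $r^{N-1}\ge m$. A basic question therefore remains: can Multiple decomposition do what CP decomposition does, using a constant multiple of the storage?

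If limits are allowed, the answer is yes. This follows from the degeneration of Strassen [6] for $N=3$ and its extension by Vrana and Christandl [7]. For tensor rings, the constants are studied in [8, 9]. These constructions have diverging factors, a familiar source of ill-posedness [10, 11]. In computation, the factors are kept bounded by a penalty or by an assumption, as in the convergence analysis of [1].

The negative results closest to ours concern factors without cancellation. Alman and Błasiok [12] showed that, for $N=3$ and slices consisting of a single entry $1$, the question is equivalent to the Ruzsa–Szemerédi problem [13]. Pratt [14] used removal lemmas in a related group-theoretic setting. These arguments count triangles in a support, and such a count gives no lower bound when terms can cancel. Invariants that allow arbitrary factors, such as geometric rank [8], are semicontinuous. They cannot exclude anything that a limit achieves.

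The main contributions of this paper are the following.

- We prove a removal lemma for Multiple products of order $N\ge4$ (Theorem 3.3). The only assumption on the factors is a bound on their Frobenius norms. They may be dense and have arbitrary signs.
- We answer the question above in the negative for bounded factors (Theorem 4.2). At constant storage overhead, they approximate a well-conditioned CP tensor asymptotically no better than the zero tensor does. This holds for every choice of unequal short dimensions.
- We prove the same obstruction for the diagonal tensor in the triple, TR and FCTN formats, under $\ell_q$ bounds with $1\le q<2$ (Theorem 4.4).

Section 2 gives the notation and the two known results that we use. Section 3 proves the removal lemma. Section 4 applies it to CP decomposition and to regularized models, and Section 5 concludes.

## 2. Preliminary

Tensors are real and are written with calligraphic letters, and matrices with bold capitals. We put $[r]=\{1,\dots,r\}$. The mode-$n$ unfolding is $\mathcal X_{(n)}$ and the mode-$n$ product is $\times_n$. We abbreviate $\mathcal X\times_1\mathbf P_1\cdots\times_N\mathbf P_N$ to $\mathcal X\times\mathbf P$.

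The entrywise $\ell_q$ norm is $\|\cdot\|_q$, the Frobenius norm is $\|\cdot\|_F$, and the operator norm of a matrix is $\|\cdot\|_{\rm op}$. The spectral norm $\|\mathcal X\|_\sigma$ is the maximum of $|\langle\mathcal X,\mathbf u_1\otimes\cdots\otimes\mathbf u_N\rangle|$ over unit vectors. All projections are orthogonal.

**Definition 2.1 (CP decomposition [3]).** Let $\mathcal I_m$ be the diagonal $m\times\cdots\times m$ tensor of order $N$ with diagonal entries $1$. For $\mathbf U_n\in\mathbb R^{I_n\times m}$, put $[[\mathbf U_1,\dots,\mathbf U_N]]=\mathcal I_m\times\mathbf U$.

**Definition 2.2 (Multiple decomposition [1]).** Let $N\ge3$. Let $\mathcal A_n$ have size $r_1\times\cdots\times r_{n-1}\times I_n\times r_{n+1}\times\cdots\times r_N$. The Multiple product $\mathcal X=[\mathcal A_1\cdots\mathcal A_N]$ has entries

$$\mathcal X_{i_1\dots i_N}=\sum_{p_1,\dots,p_N}(\mathcal A_1)_{i_1p_2\dots p_N}(\mathcal A_2)_{p_1i_2p_3\dots p_N}\cdots(\mathcal A_N)_{p_1\dots p_{N-1}i_N}.$$

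We call $\max_n\prod_{j\ne n}r_j$ its *width*.

The width is the storage per index, so it corresponds to $m$ in a CP decomposition. Zero-padding enlarges the $r_j$ without changing the product or the factor norms. The next definition treats several formats together.

**Definition 2.3 (Regular network).** A regular network consists of a set $J$ of $b$ bonds and distinct subsets $E_1,\dots,E_N\subset J$ of size $s$, such that

1. every bond lies in exactly $d\ge2$ of the sets $E_n$;
2. no two bonds lie in exactly the same sets.

In particular, $b>s$. An element of $[r]^{E_n}$ is called a *face*. For functions $f_n:[r]^{E_n}\to\mathbb R$ and $C\subset[r]^J$, put

$$\Lambda_C(f_1,\dots,f_N)=\sum_{p\in C}\prod_{n=1}^Nf_n(p_{E_n}),\qquad \Lambda=\Lambda_{[r]^J}.$$

A factor tensor $\mathcal A_n$ is indexed by $[I_n]\times[r]^{E_n}$. We identify it with a matrix $\mathbf A_n$, whose rows $f_{n,i}$ are its *slices* and whose columns are its *fibers*. The product $[\mathcal A_1\cdots\mathcal A_N]$ has entries $\Lambda(f_{1,i_1},\dots,f_{N,i_N})$.

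For $N\ge3$ and equal short dimensions, the formats of Section 1 are regular networks:

| Format | $b$ | $s$ | $d$ |
|---|---|---|---|
| Multiple, with $E_n=[N]\setminus\{n\}$ | $N$ | $N-1$ | $N-1$ |
| TR | $N$ | $2$ | $2$ |
| FCTN | $N(N-1)/2$ | $N-1$ | $2$ |

All constants below may depend on the network. None depends on $r$ or on the $I_n$.

**Lemma 2.4 (Finner [15]).** Let $p$ be uniform on a product of finite sets. Let $F_1,\dots,F_t$ be sets of coordinates such that each coordinate lies in at most $a\ge1$ of them. Then, for all functions $h_l$,

$$\mathbb E\prod_l|h_l(p_{F_l})|\le\prod_l\big(\mathbb E|h_l|^a\big)^{1/a}.$$

In a regular network the normalizations cancel. Hence, for any finite ranges of the coordinates,

$$\sum_p\prod_n|f_n(p_{E_n})|\le\prod_n\|f_n\|_d.\tag{2.1}$$

If all $f_n$ and $g_n$ have $\ell_d$ norm at most $K$, then multilinearity gives

$$|\Lambda(f_1,\dots,f_N)-\Lambda(g_1,\dots,g_N)|\le K^{N-1}\sum_n\|f_n-g_n\|_d.\tag{2.2}$$

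**Lemma 2.5 (Hypergraph removal [16–19]).** For every $\alpha>0$ there is $\rho(\alpha)>0$ with the following property. Suppose that $P\subset[r]^J$ has at least $\alpha r^s$ points and that each map $p\mapsto p_{E_n}$ is injective on $P$, with image $P_n$. Then at least $\rho(\alpha)r^b$ points $p\in[r]^J$ satisfy $p_{E_n}\in P_n$ for all $n$.

This is the contrapositive of the partite removal lemma in [19], since at least $|P|$ faces must be deleted to destroy all points of $P$. For the Multiple network it is the simplex removal lemma.

## 3. A removal lemma for Multiple products

For nonnegative factors, $\|\mathcal X\|_F^2\ge\sum_p\prod_n\|\mathbf A_n(:,p_{E_n})\|_2^2$, so Lemma 2.5 can be applied to the large fibers. With signs this inequality fails. For example, take a Multiple product with $r$ even in which all fibers are the same unit vector, and multiply the fibers of $\mathcal A_1$ by $(-1)^{p_2}$. Every fiber is large, but the product is zero. We must therefore count entries that survive cancellation.

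### 3.1. Counting large entries

The first lemma shows that below the exponent $d$, a large value of $\Lambda$ cannot be spread thinly over many boxes. Its proof is a subadditivity argument of the kind used in concentration-compactness [20].

**Lemma 3.1.** Let $1\le q<d$ and $K\ge1$. Put

$$\theta=q/d,\qquad \kappa=\kappa(q,K)=\tfrac12\big(2K^{N\theta}\big)^{-1/(1-\theta)}.$$

Suppose that $\|g_n\|_q\le K$ for all $n$ and $|\Lambda(g_1,\dots,g_N)|\ge1/2$. For each $j\in J$, fix any partition of $[r]$. Then some box $C=\prod_jC_j$, formed from blocks of these partitions, satisfies $|\Lambda_C(g_1,\dots,g_N)|\ge2\kappa$.

*Proof.* Let $G_n(C_{E_n})$ be the $\ell_q$ norm of $g_n$ on $\prod_{j\in E_n}C_j$. By (2.1), $|\Lambda_C|\le\prod_nG_n(C_{E_n})$. Apply (2.1) again, now with the blocks as coordinate values. This gives

$$\sum_C|\Lambda_C|^\theta\le\prod_n\Big(\sum_{C_{E_n}}G_n(C_{E_n})^{q}\Big)^{1/d}\le K^{N\theta}.$$

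Hence $1/2\le\sum_C|\Lambda_C|\le K^{N\theta}\max_C|\Lambda_C|^{1-\theta}$. ∎

**Theorem 3.2.** Let $1\le q<d$, $K\ge1$ and $D,\alpha>0$. There is $\delta>0$ such that the following holds. Let $\mathcal X=[\mathcal A_1\cdots\mathcal A_N]$ have size $m\times\cdots\times m$, with $m\ge\alpha r^s$. Suppose that

1. every slice has $\ell_q$ norm at most $K$;
2. every fiber has $\ell_2$ norm at most $D$;
3. $|\mathcal X_{i\dots i}|\ge1$ for all $i$.

Then at least $\delta r^b$ entries of $\mathcal X$ have absolute value at least $\kappa(q,K)$.

*Proof.* We select a large box in each diagonal entry. Lemma 2.5 will reproduce such boxes in many other entries, and most of these entries will contain no further terms.

*Step 1: Truncation.* Choose $\tau\in(0,1)$ with $NK^{N-1+\theta}\tau^{1-\theta}\le\kappa/2$. Obtain $g_{n,i}$ from $f_{n,i}$ by setting to zero all entries smaller than $\tau$ in absolute value. Then $\|f_{n,i}-g_{n,i}\|_d\le K^\theta\tau^{1-\theta}$.

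By (2.2), truncation changes each entry of the product by at most $\kappa/2$. The new diagonal entries have absolute value at least $1/2$. It suffices to find $\delta r^b$ tuples with

$$|\Lambda(g_{1,i_1},\dots,g_{N,i_N})|\ge3\kappa/2.\tag{3.1}$$

Put $k=\lceil N(K/\tau)^q\rceil$ and $L=\lceil(D/\tau)^2\rceil$. Let $S_{i,j}\subset[r]$ consist of the $j$-th coordinates of the faces in the supports of the $g_{n,i}$ with $j\in E_n$. Then $|S_{i,j}|\le k$. For fixed $n$, each face lies in the support of at most $L$ of the $g_{n,i}$. Thus each $v\in[r]$ belongs to $S_{i,j}$ for at most $dLr^{s-1}$ indices $i$.

For $v\ne v'$, define

$$w_j(v,v')=r^{1-s}\,\#\{i:v,v'\in S_{i,j}\}.$$

The preceding bounds give

$$\sum_{v'\ne v}w_j(v,v')\le W:=dLk.\tag{3.2}$$

*Step 2: Separation of scales.* For $0<\eta'<\eta\le1$, call $i$ *clean* if there are no $j$ and distinct $v,v'\in S_{i,j}$ with $\eta'<w_j(v,v')\le\eta$. We prove the following claim in Steps 3–5.

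> For every $\eta\in(0,1]$ there are $\eta'\in(0,\eta)$ and $\delta_\eta>0$, depending only on $\eta,q,K,D,\alpha$, such that (3.1) holds for at least $\delta_\eta r^b$ tuples whenever at least $m/2$ indices are clean.

The claim implies the theorem. Put $\eta_0=1$ and $\eta_{l+1}=(\eta_l)'$. The intervals $(\eta_{l+1},\eta_l]$ are disjoint, so each index fails to be clean for at most $bk^2$ values of $l$. For some $l<2bk^2$, at least $m/2$ indices are therefore clean. We take $\delta=\min_{l<2bk^2}\delta_{\eta_l}$.

*Step 3: Boxes of one type.* Fix $\eta$. The value of $\eta'$ is chosen in Step 5, and no constant before that depends on it.

Let $\Gamma_j$ be the graph on $[r]$ that joins $v$ and $v'$ when $w_j(v,v')>\eta$. By (3.2), its degrees are at most $W/\eta$. Put $M=\lceil(1+W/\eta)^{2k}\rceil$. Greedy coloring gives a map $\chi_j:[r]\to[M]$ that separates distinct vertices at distance at most $2k$ in $\Gamma_j$. In particular, $\chi_j$ is injective on every ball of radius $k$.

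For a clean index $i$, partition $S_{i,j}$ into the components of the induced graph $\Gamma_j[S_{i,j}]$. Treat $[r]\setminus S_{i,j}$ as one more block, which contributes nothing to the $i$-th diagonal entry. Lemma 3.1 gives a box $C_i=\prod_jC_{i,j}$ of components with

$$|\Lambda_{C_i}(g_{1,i},\dots,g_{N,i})|\ge2\kappa.\tag{3.3}$$

Choose $p^i\in C_i$ with $g_{n,i}(p^i_{E_n})\ne0$ for all $n$. The set $C_{i,j}$ lies in the ball of radius $k$ around $p^i_j$, so $\chi_j$ is injective on it.

Put $\gamma=\kappa/(2k^bNK^{N-1})$. The *type* of $i$ consists of two kinds of data:

- the color sets $\chi_j(C_{i,j})$ for $j\in J$;
- for each $n$, the restriction of $g_{n,i}$ to $\prod_{j\in E_n}C_{i,j}$, viewed as a function of the colors and rounded down to multiples of $\gamma$.

There are at most $T=2^{Mb}(2K/\gamma+2)^{Nk^s}$ types. Hence at least $m/(2T)$ clean indices have the same type.

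For each $i$, at most $N(L-1)$ other indices $i'$ satisfy $p^{i'}_{E_n}=p^i_{E_n}$ for some $n$. We can thus greedily select a set $Z$ of clean indices of one type such that every map $i\mapsto p^i_{E_n}$ is injective on $Z$, and

$$|Z|\ge\alpha'r^s,\qquad \alpha'=\alpha/(2TNL).$$

Suppose that $i,i'\in Z$ and $p^i_j=p^{i'}_j=v$. Then $C_{i,j}$ and $C_{i',j}$ lie in the same ball of radius $k$ and have the same color set. They are therefore equal. Denote this common set by $C_j(v)$.

*Step 4: Many copies of the box.* Let $Q$ be the set of $p\in[r]^J$ such that, for each $n$, there is $i_n\in Z$ with $p_{E_n}=p^{i_n}_{E_n}$. The indices $i_n$ are unique, and together they determine $p$. By Lemma 2.5,

$$|Q|\ge\rho r^b,\qquad \rho=\rho(\alpha').$$

For $p\in Q$, put $C(p)=\prod_jC_j(p_j)$. If $j\in E_n$, then $C_j(p_j)=C_{i_n,j}$.

Fix any $i\in Z$. The colorings identify $C(p)$ with $C_i$. Since $i_n$ and $i$ have the same type, corresponding values of $g_{n,i_n}$ and $g_{n,i}$ differ by at most $\gamma$. The boxes have at most $k^b$ points, and all values are bounded by $K$. Hence (3.3) gives

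$$|\Lambda_{C(p)}(g_{1,i_1},\dots,g_{N,i_N})|\ge2\kappa-k^bNK^{N-1}\gamma=3\kappa/2.\tag{3.4}$$

*Step 5: Terms outside the box.* Call $p\in Q$ *bad* if $\prod_ng_{n,i_n}(p'_{E_n})\ne0$ for some $p'\notin C(p)$. If $p$ is not bad, then (3.4) is exactly (3.1).

For a bad $p$, choose $j$ such that $v'=p'_j$ lies outside $C_j(v)$, where $v=p_j$. For each of the $d$ values of $n$ with $j\in E_n$, both $v$ and $v'$ belong to $S_{i_n,j}$. They lie in different components, so $w_j(v,v')\le\eta$. Since $i_n$ is clean, in fact $w_j(v,v')\le\eta'$.

Now fix $j,v,v'$, write $w=w_j(v,v')$, and count the bad points $p$ that give rise to this triple. For each $n$ with $j\in E_n$, the point $p_{E_n\setminus\{j\}}$ belongs to

$$\{p^i_{E_n\setminus\{j\}}:i\in Z,\ v,v'\in S_{i,j}\}.$$

This set has density at most $w$ in $[r]^{E_n\setminus\{j\}}$. By Definition 2.3, every bond other than $j$ lies in at most $d-1$ of these $d$ sets $E_n$. Lemma 2.4, with $a=d-1$, bounds the number of such $p$ by $w^{d/(d-1)}r^{b-1}$.

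Summing over $j,v,v'$ and using (3.2), we find at most

$$bW(\eta')^{1/(d-1)}r^b$$

bad points. Choose $\eta'<\eta$ so that this is at most $\rho r^b/2$. The claim follows with $\delta_\eta=\rho/2$. ∎

### 3.2. The removal lemma

When $d\ge3$, Theorem 3.2 allows $q=2$. Orthogonal changes of basis in the modes preserve Frobenius norms, and this leads to a statement that does not refer to any basis.

**Theorem 3.3 (Removal lemma).** For every $N\ge4$ and $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. Let $\mathcal X=[\mathcal A_1\cdots\mathcal A_N]$ be a Multiple product of any size, with all short dimensions equal to $r$. Suppose that

$$\|\mathcal A_n\|_F^2\le r^{N-1}\quad(n=1,\dots,N),\qquad\|\mathcal X\|_F^2\le\delta r^N.$$

Then there are projections $\mathbf P_n$, each of corank at most $\varepsilon r^{N-1}$, such that

$$\|\mathcal X\times_1\mathbf P_1\cdots\times_N\mathbf P_N\|_\sigma\le\varepsilon.$$

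The same holds for every regular network with $d\ge3$, with $r^s$ and $r^b$ in place of $r^{N-1}$ and $r^N$.

*Proof.* The matrix $\mathbf A_n$ has at most $\varepsilon r^s/2$ singular values larger than $\sqrt{2/\varepsilon}$. Let $H_n\subset\mathbb R^{I_n}$ be the orthogonal complement of the corresponding left singular vectors.

Choose orthonormal families $\mathbf u_{n,1},\dots,\mathbf u_{n,m}\in H_n$, with $m$ maximal, such that

$$|\langle\mathcal X,\mathbf u_{1,i}\otimes\cdots\otimes\mathbf u_{N,i}\rangle|>\varepsilon\qquad(i\in[m]).$$

If $m\le\varepsilon r^s/2$, let $\mathbf P_n$ project onto the orthogonal complement of the $n$-th family in $H_n$. Maximality gives the conclusion.

Otherwise, put $f_{n,i}=\varepsilon^{-1/N}\mathbf A_n^\top\mathbf u_{n,i}$. The matrix with these rows has operator norm at most $K=\varepsilon^{-1/N}\sqrt{2/\varepsilon}$. Its rows and columns therefore have $\ell_2$ norm at most $K$. Moreover,

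$$\Lambda(f_{1,i_1},\dots,f_{N,i_N})=\varepsilon^{-1}\langle\mathcal X,\mathbf u_{1,i_1}\otimes\cdots\otimes\mathbf u_{N,i_N}\rangle.$$

Apply Theorem 3.2 with $q=2$, $D=K$ and $\alpha=\varepsilon/2$, and call its constant $\delta_0$. Bessel's inequality gives $\|\mathcal X\|_F^2\ge\delta_0\varepsilon^2\kappa^2r^b$. This case is excluded by taking $\delta<\delta_0\varepsilon^2\kappa^2$. ∎

**Remark 3.1.** Theorem 3.3 contains Lemma 2.5 for these networks. Given $P$, take as slices the indicators of the faces of its points. Then $\|\mathcal X\|_F^2$ is the number of points counted in Lemma 2.5, the diagonal entries are $1$, and $\|\mathcal X\|_\sigma\le1$ by (2.1). Projections of corank at most $\varepsilon r^s$ leave some diagonal entry at least $1-N\sqrt{\varepsilon/\alpha}$. This exceeds $\varepsilon$ when $\varepsilon$ is small.

## 4. The relation between the Multiple and CP decompositions

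### 4.1. Upper bounds

The next proposition is included for comparison and is not new. Part 1 is the degeneration of [6, 7]. Part 2 uses the sphere argument of Behrend [21].

**Proposition 4.1.** Let $N\ge3$ and let $\mathcal Y=[[\mathbf U_1,\dots,\mathbf U_N]]$ have $m\ge2$ terms.

1. $\mathcal Y$ is a limit of Multiple products of width at most $2^{N-1}Nm$.
2. $\mathcal Y$ is a Multiple product of width $m\exp(O_N(\sqrt{\log m}))$, with $\|\mathcal A_n\|_F=\|\mathbf U_n\|_F$ for all $n$.

*Proof.* It suffices to treat $\mathcal I_m$ and then replace $\mathbf A_n$ by $\mathbf U_n\mathbf A_n$.

Identify $[r]$ with $[M]^h\subset\mathbb Z^h$. For some $t\in[NM]^h$, the set $P=\{p:p_1+\cdots+p_N=t\}$ has at least $N^{-h}r^{N-1}$ points. Each face of a point of $P$ determines that point. Every monomial of $\|\sum_jp_j-t\|_2^2$ involves at most two of the $p_j$. Since $N\ge3$, we can write

$$\Big\|\sum_jp_j-t\Big\|_2^2=\sum_n\varphi_n(p_{E_n}),$$

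where the $\varphi_n$ are integer-valued and $|\varphi_n|\le4N^2hM^2$.

For part 1, take $h=1$ and $r=\lceil(Nm)^{1/(N-1)}\rceil$. Choose distinct $p^1,\dots,p^m\in P$. Let $f_{n,i}$ be the indicator of $p^i_{E_n}$ multiplied by $z^{\varphi_n(p^i_{E_n})}$. The diagonal entries of the product are $1$. Every other entry is zero or a positive power of $z$. Let $z\to0$.

For part 2, pass to a subset of $P$ on which every $\varphi_n$ is constant. It can be chosen with at least $N^{-h}(9N^2hM^2)^{-N}r^{N-1}$ points, and the $N$ constants sum to zero. Any $p$ whose faces all come from this subset satisfies $\sum_jp_j=t$, so all its faces come from the same point. Indicator slices therefore give a diagonal tensor. These slices are orthonormal, which gives the norm identity.

With $M=2^h$, we have $r=2^{h^2}$, and the diagonal has length at least $r^{N-1}2^{-O_N(h)}$. Take the least $h$ for which this bound reaches $m$, and keep $m$ points. ∎

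### 4.2. Bounded factor tensors

We now show that the width in part 1 and the norms in part 2 cannot be obtained together, even up to constants and even for a rough approximation.

**Theorem 4.2.** Let $N\ge4$, $K\ge1$ and $\varepsilon\in(0,1)$. There is $m_0$ such that the following holds for all $m\ge m_0$. Let $\mathcal Y=[[\mathbf U_1,\dots,\mathbf U_N]]$ have $m$ terms, with $\|\mathbf U_n\|_{\rm op}\le K$. Let $\mathcal X=[\mathcal A_1\cdots\mathcal A_N]$ be any Multiple product of the same size, with width at most $Km$ and $\|\mathcal A_n\|_F^2\le Km$ for all $n$. Then

$$\|\mathcal X-\mathcal Y\|_F^2\ge\|\mathcal Y\|_F^2-\varepsilon m.$$

*Proof.* Each unfolding $\mathcal Y_{(n)}$ has rank at most $m$ and operator norm at most $K^N$. Hence, for every projection $\mathbf R$,

$$\|\mathcal Y\|_F\le K^N\sqrt m,\qquad\|\mathcal Y\times_n\mathbf R\|_F\le K^N\sqrt{\operatorname{rank}\mathbf R}.\tag{4.1}$$

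By telescoping, projections $\mathbf P_n$ of corank at most $c$ satisfy

$$\|\mathcal Y-\mathcal Y\times\mathbf P\|_F\le NK^N\sqrt c.\tag{4.2}$$

The conclusion is clear if $\|\mathcal X\|_F>2\|\mathcal Y\|_F$. We therefore assume $\|\mathcal X\|_F\le2K^N\sqrt m$ and show that $\langle\mathcal X,\mathcal Y\rangle\le\varepsilon m/2$.

Put $\gamma=(\varepsilon/(4K^{2N}))^2$. Suppose first that $\prod_{j\ne n}r_j\le\gamma m$ for some $n$. Then $\mathcal X=\mathcal X\times_n\mathbf R$ for a projection of rank at most $\gamma m$, and (4.1) gives the required bound.

Otherwise, all $N$ products $\prod_{j\ne n}r_j$ lie between $\gamma m$ and $Km$. Any two short dimensions then have ratio at most $K/\gamma$. Consequently,

$$(\max_jr_j)^{N-1}\le K'm,\qquad K'=(K/\gamma)^{N-1}K.$$

Pad all short dimensions to $r=\lceil(K'm)^{1/(N-1)}\rceil$, so that $Km\le r^{N-1}\le2^{N-1}K'm$.

Let $\varepsilon_1\in(0,1)$. Since $\|\mathcal X\|_F^2\le4K^{2N}r^{N-1}$, Theorem 3.3 applies with $\varepsilon_1$ once $m$ is large. Let $\mathbf P_n$ be the resulting projections. The tensor $\mathcal Y$ is a sum of $m$ rank-one tensors of norm at most $K^N$. With (4.2), we obtain

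$$\begin{aligned}\langle\mathcal X,\mathcal Y\rangle&=\langle\mathcal X\times\mathbf P,\mathcal Y\rangle+\langle\mathcal X,\mathcal Y-\mathcal Y\times\mathbf P\rangle\\&\le\Big(\varepsilon_1K^N+2NK^{2N}\sqrt{2^{N-1}K'\varepsilon_1}\Big)m.\end{aligned}$$

This is at most $\varepsilon m/2$ for a sufficiently small $\varepsilon_1=\varepsilon_1(N,K,\varepsilon)$. ∎

### 4.3. Triple, TR and FCTN decompositions

These formats have $d=2$, so Theorem 3.2 requires $q<2$. Projecting away the large singular values could destroy an $\ell_q$ bound. The following lemma replaces that step.

**Lemma 4.3.** Let $1\le q<2$, $K\ge1$ and $\eta\in(0,1)$. There is $D$ with the following property. Let $\mathbf A$ have $m$ rows, each of $\ell_q$ norm at most $K$. Then there are a projection $\mathbf P$ of corank at most $\eta m$ and a matrix $\mathbf B$ such that

- $\mathbf B$ is obtained from $\mathbf A$ by setting some columns to zero;
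- every column of $\mathbf B$ has $\ell_2$ norm at most $D$;
- $\|\mathbf{PA}-\mathbf B\|_F^2\le\eta m$.

*Proof.* Choose $\tau\in(0,1)$ with $\tau^{2-q}K^q\le\eta/16$. Put

$$D_0=1,\qquad D_{l+1}=4K^{1+q/2}\tau^{-q/2}\eta^{-1/2}D_l,\qquad t=\lceil4K^2/\eta\rceil,\qquad D=D_t.$$

We have $\|\mathbf A\|_F^2\le K^2m$. Hence, for some $l<t$, the columns with norm in $(D_l,D_{l+1}]$ have total squared norm at most $\eta m/4$. Write $\mathbf A=\mathbf B+\mathbf B'+\mathbf B''$, according as the column norm is at most $D_l$, lies in this interval, or exceeds $D_{l+1}$.

Let $\mathbf R$ project onto the column space of $\mathbf B''$, and put $\mathbf P=\mathbf I-\mathbf R$. Then

$$\operatorname{rank}\mathbf R\le K^2m/D_{l+1}^2\le\eta m,\qquad\mathbf{PA}-\mathbf B=\mathbf{PB}'-\mathbf{RB}.$$

Let $\mathbf G$ keep the entries of $\mathbf B$ of absolute value at least $\tau$. Then $\|\mathbf B-\mathbf G\|_F^2\le\eta m/16$. The absolute row sums of $\mathbf G$ are at most $K^q\tau^{1-q}$, and its absolute column sums are at most $D_l^2/\tau$. Schur's test gives $\|\mathbf G\|_{\rm op}^2\le K^q\tau^{-q}D_l^2$. Therefore

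$$\|\mathbf{RG}\|_F^2\le\|\mathbf G\|_{\rm op}^2\operatorname{rank}\mathbf R\le\eta m/16.$$

Both $\mathbf{RB}$ and $\mathbf{PB}'$ thus have Frobenius norm at most $\sqrt{\eta m}/2$. ∎

**Theorem 4.4.** Fix any regular network, $1\le q<2$, $K\ge1$ and $\varepsilon\in(0,1)$. For all sufficiently large $m$, every product $\mathcal X=[\mathcal A_1\cdots\mathcal A_N]$ of size $m\times\cdots\times m$ with $r^s\le Km$ and $\|\mathcal A_n\|_q^q\le Km$ satisfies

$$\|\mathcal X-\mathcal I_m\|_F^2\ge(1-\varepsilon)m.$$

*Proof.* After padding, we may assume $Km\le r^s\le2^sKm$. Suppose that the conclusion fails. Then $\|\mathcal X\|_F\le2\sqrt m$ and $\langle\mathcal X,\mathcal I_m\rangle>\varepsilon m/2$.

Put $\eta_0=(\varepsilon/(16N))^2$. By (4.2) for $\mathcal I_m$, applying projections of corank at most $\eta_0m$ changes this inner product by at most $\varepsilon m/8$. It does not increase $\|\mathcal X\|_F$.

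First set to zero all slices of $\ell_q$ norm greater than $K_1=(K/\eta_0)^{1/q}$. In each mode this is a projection of corank at most $\eta_0m$.

Next put $c=\varepsilon/16$ and $\kappa=\kappa(q,c^{-1/N}K_1)$. Choose $\eta\in(0,\eta_0]$ with

$$N\sqrt\eta\le\varepsilon^2/512,\qquad N(K_1+1)^{N-1}\eta^{1/4}\le c\kappa/2.$$

Apply Lemma 4.3 to each factor, obtaining $\mathbf P_n$, $\mathbf B_n$ and $D$. The resulting tensor $\mathcal X'=\mathcal X\times\mathbf P$ satisfies

$$\|\mathcal X'\|_F\le2\sqrt m,\qquad\langle\mathcal X',\mathcal I_m\rangle\ge\varepsilon m/4.$$

By Cauchy–Schwarz, at least $\varepsilon^2m/256$ diagonal entries of $\mathcal X'$ are at least $2c$. From their indices, discard every $i$ for which row $i$ of some $\mathbf P_n\mathbf A_n-\mathbf B_n$ has $\ell_2$ norm greater than $\eta^{1/4}$. At most $N\sqrt\eta\,m$ indices are discarded. A set $Z$ of at least $\varepsilon^2m/512$ indices remains.

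By (2.2), the entries of $\mathcal X'$ and $[\mathcal B_1\cdots\mathcal B_N]$ on $Z^N$ differ by at most $c\kappa/2$. In particular, the latter tensor has diagonal entries at least $c$ there. Theorem 3.2 applies to the rows in $Z$ of the matrices $c^{-1/N}\mathbf B_n$. It follows that at least $\delta r^b$ entries of $\mathcal X'$ have absolute value at least $c\kappa/2$, where $\delta>0$ is independent of $m$. Since $b>s$,

$$4m\ge\delta(c\kappa/2)^2r^b\ge\delta(c\kappa/2)^2\,rm.$$

This is impossible for large $m$. ∎

### 4.4. The regularized reconstruction model

Consider Multiple approximation with weight decay $\lambda\ge0$:

$$F_\lambda(w)=\inf\Big\{\big\|[\mathcal A_1\cdots\mathcal A_N]-\mathcal Y\big\|_F^2+\lambda\sum_n\|\mathcal A_n\|_F^2\ :\ \text{width}\le w\Big\}.$$

The infimum ranges over the short dimensions as well as the factors.

**Corollary 4.5.** Fix $N\ge4$. Let $\mathcal Y=[[\mathbf U_1,\dots,\mathbf U_N]]$, where each $\mathbf U_n$ has $m$ orthonormal columns, so that $\|\mathcal Y\|_F^2=m$.

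1. $F_0(2^{N-1}Nm)=0$.
2. $F_\lambda(w)\le N\lambda m$ for some $w=m\exp(O_N(\sqrt{\log m}))$.
3. For all fixed $\lambda>0$ and $C\ge1$, we have $F_\lambda(Cm)=(1-o(1))m$ as $m\to\infty$. Every minimizer has relative error $1-o(1)$.

*Proof.* Parts 1 and 2 follow from Proposition 4.1. For part 3, zero factors give the value $m$. Any factors with value at most $m$ satisfy $\|\mathcal A_n\|_F^2\le m/\lambda$. Theorem 4.2, with $K=\max\{C,1/\lambda\}$, shows that their squared error is at least $(1-o(1))m$. ∎

**Remark 4.1.** A CP model of width $m$ with the same penalty has value at most $N\lambda m$. Thus a small weight decay costs CP little, while it makes Multiple decomposition ineffective on these tensors at every constant overhead. The obstruction concerns the values of the factor tensors. It applies whether they are stored directly or generated by implicit neural representations as in [1], and it does not depend on the algorithm.

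## 5. Conclusion

We have extended the simplex removal lemma to Multiple products of arbitrary real factors of order at least four. As a consequence, bounded Multiple factors need an unbounded storage overhead to approximate well-conditioned CP tensors. Constant overhead suffices in the limit, and overhead $\exp(O(\sqrt{\log m}))$ suffices exactly. The proof iterates the hypergraph removal lemma, so the rate it provides is extremely slow and has no numerical content at practical sizes.

Two questions are not settled here. We do not know whether Theorem 4.4 holds at $q=2$ for triple, TR and FCTN decompositions. We also do not know whether $\mathcal I_m$ has exact Multiple decompositions of width $O(m)$ when the norms are unrestricted. For $N\ge4$, Theorem 4.2 shows that any such decompositions must satisfy $\max_n\|\mathcal A_n\|_F^2/m\to\infty$.

## References

[1] K. Yang, L. Zheng and M. Bai, *Implicit multiple tensor decomposition*, arXiv:2511.09916, 2025.

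[2] L. Qi, Y. Chen, M. Bakshi and X. Zhang, *Triple decomposition and tensor recovery of third order tensors*, SIAM J. Matrix Anal. Appl., 42 (2021).

[3] T. G. Kolda and B. W. Bader, *Tensor decompositions and applications*, SIAM Rev., 51 (2009).

[4] Q. Zhao, G. Zhou, S. Xie, L. Zhang and A. Cichocki, *Tensor ring decomposition*, arXiv:1606.05535, 2016.

[5] Y.-B. Zheng, T.-Z. Huang, X.-L. Zhao, Q. Zhao and T.-X. Jiang, *Fully-connected tensor network decomposition and its application to higher-order tensor completion*, AAAI, 2021.

[6] V. Strassen, *Relative bilinear complexity and matrix multiplication*, J. Reine Angew. Math., 375/376 (1987).

[7] P. Vrana and M. Christandl, *Entanglement distillation from Greenberger–Horne–Zeilinger shares*, Comm. Math. Phys., 352 (2017).

[8] S. Kopparty, G. Moshkovitz and J. Zuiddam, *Geometric rank of tensors and subrank of matrix multiplication*, arXiv:2002.09472, 2020.

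[9] C.-Y. Chang, F. Gesmundo and J. Zuiddam, *Border subrank of higher order tensors and algebras*, arXiv:2604.19872, 2026.

[10] V. de Silva and L.-H. Lim, *Tensor rank and the ill-posedness of the best low-rank approximation problem*, SIAM J. Matrix Anal. Appl., 30 (2008).

[11] J. M. Landsberg, Y. Qi and K. Ye, *On the geometry of tensor network states*, Quantum Inf. Comput., 12 (2012).

[12] J. Alman and J. Błasiok, *Matrix multiplication and number on the forehead communication*, arXiv:2302.11476, 2023.

[13] I. Z. Ruzsa and E. Szemerédi, *Triple systems with no six points carrying three triangles*, Colloq. Math. Soc. János Bolyai, 18 (1978).

[14] K. Pratt, *On generalized corners and matrix multiplication*, arXiv:2309.03878, 2023.

[15] H. Finner, *A generalization of Hölder's inequality and some probability inequalities*, Ann. Probab., 20 (1992).

[16] W. T. Gowers, *Hypergraph regularity and the multidimensional Szemerédi theorem*, Ann. of Math., 166 (2007).

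[17] B. Nagle, V. Rödl and M. Schacht, *The counting lemma for regular k-uniform hypergraphs*, Random Structures Algorithms, 28 (2006).

[18] V. Rödl and J. Skokan, *Applications of the regularity lemma for uniform hypergraphs*, Random Structures Algorithms, 28 (2006).

[19] T. Tao, *A variant of the hypergraph removal lemma*, J. Combin. Theory Ser. A, 113 (2006).

[20] P.-L. Lions, *The concentration-compactness principle in the calculus of variations. The locally compact case, part 1*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 1 (1984).

[21] F. A. Behrend, *On sets of integers which contain no three terms in arithmetical progression*, Proc. Natl. Acad. Sci. USA, 32 (1946).
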